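# A direct proof of local convergence for the dimension-reducing optimization method

Claude

*Autonomous unpublished manuscript*

**Abstract**

An elementary proof of the local convergence theorem for the dimension-reducing method of Grapsa and Vrahatis is given. A step of the method is identified with the intersection of $n$ tangent hyperplanes, and the mean value theorem then bounds the error in all $n$ components at once. No use is made of the implicit function theorem, of a determinant identity or of Newton's convergence theorem.

Local superlinear convergence is proved for a $C^2$ function at a critical point where the Hessian is nonsingular and has no zero in its last column. The convergence is quadratic if the Hessian is also Lipschitz at that point. This condition is missing from the original statement, and an example shows that order two can fail without it.

*Keywords:* Dimension-reducing method; Unconstrained optimization; Tangent hyperplanes; Order of convergence

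*AMS classification:* 65K10; 90C30; 65H10

## 1. Introduction

The dimension-reducing method of Grapsa and Vrahatis [2] computes a critical point of a function

$$f:\mathscr D\subset\mathbb R^n\to\mathbb R,\qquad n\geqslant 2. \tag{1.1}$$

It iterates on $n-1$ variables, solving $n$ scalar equations and one linear system per step, and obtains the last variable from a separate formula. It builds on their method for nonlinear systems [1]. The points found by solving such scalar equations also appear, as *pivot points*, in [5].

The main result of [2], Theorem 2.1, asserts local convergence of order two. Its proof, the only one known to us, differentiates $n$ implicit functions to recognize the iteration as Newton's method for a reduced mapping. A determinant identity shows that the reduced Jacobian is nonsingular, and Newton's convergence theorem is then quoted. The last variable is treated afterwards, only in the case where the other variables reach their limit in finitely many steps.

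In this paper we treat the iteration and the formula for the last variable as a single linear system, whose matrix is a small perturbation of the Hessian. This makes the reduced mapping, its derivative, the determinant identity and the separate argument for the last variable unnecessary. The error estimate takes one line. The tools are the intermediate value theorem, the mean value theorem and the continuity of matrix inversion.

One correction to the statement is unavoidable. The theorem in [2] assumes only $C^2$ smoothness, and **under this assumption its claim of order two is false**. We prove convergence under the printed hypotheses. We prove order two when, in addition, the Hessian is Lipschitz at the critical point. This is the usual condition in the quadratic part of Newton's theorem [7, 10.2.2], and it holds whenever $f\in C^3$.

The geometric idea has precedents. Tangent hyperplanes are implicit in the Taylor expansion by which the method is derived in [2]. Pang [8, Section 4] proves fast convergence of a projection method by using the fact that nearby tangent hyperplanes almost contain the solution. Lewis and Wylie [4, Theorem 3.1] estimate the error made by replacing one of two transversal manifolds with a tangent space. Our final estimate is a row-by-row form of the classical one for Newton's method, whose analysis by a modulus of continuity can be found in Keller [3]. None of these results is assumed below.

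Section 2 contains the method and the whole proof. Section 3 shows why the Lipschitz condition is needed, and Section 4 gives concluding remarks.

## 2. The method and its convergence

**Notation.** We write $(y;t)$ for the point of $\mathbb R^n$ formed from $y\in\mathbb R^{n-1}$ and $t\in\mathbb R$. The gradient of $f$ is $g=(g_1,\dots,g_n)$, the Hessian is $H$, and $H_i=(\partial_1g_i,\dots,\partial_ng_i)$ is the $i$th row of $H$. Vectors carry the maximum norm and matrices the induced norm. The critical point is $x^*=(y^*;x_n^*)$, and for small $\rho\geqslant0$ we put

$$\omega(\rho)=\max\{\|H(x)-H(x^*)\|:\ \|x-x^*\|\leqslant\rho\}.$$

If $f$ is $C^2$ near $x^*$, then $\omega(\rho)\to0$ as $\rho\to0$.

Given $y$ near $y^*$, the method finds for each $i=1,\dots,n$ the root $\varphi_i(y)$ of $g_i(y;\cdot)$ near $x_n^*$. The existence and local uniqueness of these roots are proved below. Put

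$$z_i=(y;\varphi_i(y)),\qquad c_{ij}=\frac{\partial_jg_i(z_i)}{\partial_ng_i(z_i)},$$

and, for $i,j=1,\dots,n-1$,

$$A=[c_{ij}-c_{nj}],\qquad V=[\varphi_i(y)-\varphi_n(y)].$$

One step produces the point $T(y)=(y+s;t)$, where

$$As=V,\qquad t=\varphi_n(y)-\sum_{j<n}c_{nj}s_j. \tag{2.1}$$

Thus formulas (2.4)–(2.8) of [2] read

$$x^{p+1}=(y^{p+1};x_n^{p+1})=T(y^p),\qquad p=0,1,\dots. \tag{2.2}$$

In [2], $\partial_ng_i$ is assumed not to vanish on the connected component of $g_i^{-1}(0)$ through $x^*$. We need this only at $x^*$.

**Theorem 2.1.** *Let $f$ be $C^2$ near $x^*$, with $g(x^*)=0$, $H(x^*)$ nonsingular and $\partial_ng_i(x^*)\neq0$ for $i=1,\dots,n$. There are constants $C,K$ such that, for every $y^0$ sufficiently close to $y^*$, the iterates* (2.2) *are well defined, converge to $x^*$ and satisfy*

$$\|x^{p+1}-x^*\|\leqslant C\,\omega\big(K\|y^p-y^*\|\big)\,\|y^p-y^*\|. \tag{2.3}$$

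*In particular, the convergence is superlinear. If, in addition, for some $L$,*

$$\|H(x)-H(x^*)\|\leqslant L\|x-x^*\|\quad\text{for all $x$ near }x^*, \tag{2.4}$$

*then $\|x^{p+1}-x^*\|\leqslant CKL\|y^p-y^*\|^2$ for $y^0$ sufficiently close to $y^*$, so both $y^p$ and $x^p$ converge with order at least two.*

**Proof.** Translate so that $x^*=0$. Choose a cube $Q=[-r,r]^n$ on which $f$ is $C^2$ and each $\partial_ng_i$ keeps a strict sign. By compactness there is $K\geqslant1$ with $\sum_{j<n}|\partial_jg_i|\leqslant K|\partial_ng_i|$ on $Q$ for all $i$. For each $x\in Q$ and each $i$, the mean value theorem gives

$$g_i(x)=H_i(\xi)\,x\quad\text{for some $\xi$ on the segment from $0$ to $x$}. \tag{2.5}$$

*The roots.* Let $K\|y\|\leqslant r$. At the points $x=(y;\pm K\|y\|)$, the last term of the sum $H_i(\xi)x$ is at least as large in modulus as all the others together. Hence $g_i\geqslant0$ at one of these points and $g_i\leqslant0$ at the other. The strictly monotone function $g_i(y;\cdot)$ therefore has exactly one root $\varphi_i(y)$ in $[-r,r]$, and

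$$\|z_i\|\leqslant K\|y\|. \tag{2.6}$$

*The step.* Let $J$ be the matrix with rows $H_i(z_i)$. By (2.6), $J\to H(0)$ as $y\to0$. So for small $y$ it is nonsingular, with $\|J^{-1}\|\leqslant\beta:=2\|H(0)^{-1}\|$, and the tangent hyperplanes

$$H_i(z_i)(x-z_i)=0,\qquad i=1,\dots,n, \tag{2.7}$$

have exactly one common point. Write $x=(y+s;t)$ and divide the $i$th equation by $\partial_ng_i(z_i)$ to get

$$\sum_{j<n}c_{ij}s_j+t=\varphi_i(y),\qquad i=1,\dots,n.$$

Subtracting the last equation from the others gives the equivalent system (2.1). Hence (2.1) has exactly one solution, $A$ is nonsingular, and the common point is $T(y)$.

*The error.* Since $g_i(z_i)=0$, (2.5) gives $H_i(\xi_i)z_i=0$ for some $\xi_i$ between $0$ and $z_i$. By (2.7),

$$\big(J\,T(y)\big)_i=H_i(z_i)\,z_i=\big(H_i(z_i)-H_i(\xi_i)\big)z_i. \tag{2.8}$$

By (2.6), the right side has modulus at most $2\omega(K\|y\|)K\|y\|$. Thus, with $C=2\beta K$,

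$$\|T(y)\|\leqslant C\,\omega(K\|y\|)\,\|y\|.$$

Take $y^0$ in a ball about $0$ on which all of the above holds and $C\omega(K\|y\|)\leqslant\frac12$. By induction the iterates are defined and $\|y^{p+1}\|\leqslant\|x^{p+1}\|\leqslant\frac12\|y^p\|$. This proves convergence and (2.3). Under (2.4) we have $\omega(\rho)\leqslant L\rho$ for small $\rho$, which gives the quadratic bound. □

**Remark 2.2.** By uniqueness of the roots in $[-r,r]$, the functions $\varphi_i$ agree near $y^*$ with the implicit functions of [2]. The proof never differentiates them.

**Remark 2.3.** The symmetry of $H$ is not used. The theorem and its proof hold for any $C^1$ system $g(x)=0$ whose Jacobian satisfies the hypotheses placed on $H$.

## 3. The role of the Lipschitz condition

This section is not needed for Theorem 2.1. It shows that no weaker bound on $\omega$ than (2.4) guarantees the quadratic estimate. We construct functions for which the method reduces to a scalar Newton iteration. For Newton's method itself the phenomenon is known: see [3] for the Hölder rate and Manton [6, Theorem 1] for a necessary and sufficient condition for quadratic convergence.

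Let $w:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $w(0)=0$, and define

$$f(x_1,x_2)=\tfrac12(x_1+x_2)^2+\int_0^{x_1}\psi(u)\,du,\qquad \psi(u)=\int_0^u\big(1+w(|\tau|)\big)\,d\tau. \tag{3.1}$$

**Proposition 3.1.** *The function* (3.1) *is $C^2$, has a positive definite Hessian and satisfies $g(0)=0$ and $\partial_2g_1=\partial_2g_2=1$. At $x^*=0$ its modulus is $\omega=w$. If $|y^1|\leqslant M|y^0|^2$ for some constant $M$ and all small $y^0>0$, then* (2.4) *holds.*

**Proof.** We have

$$g_1=x_1+x_2+\psi(x_1),\qquad g_2=x_1+x_2,\qquad H=\begin{pmatrix}2+w(|x_1|)&1\\1&1\end{pmatrix},$$

which gives the assertions about $f$ and $\omega$. The roots are $\varphi_1(y)=-y-\psi(y)$ and $\varphi_2(y)=-y$, so $A=\psi'(y)$ and $V=-\psi(y)$.

For $y>0$ put $m(y)=y^{-1}\int_0^yw(\tau)\,d\tau$. Then $\psi=y(1+m)$, $w=m+ym'$ and $m(0+)=0$. The iterate following $y$ is

$$y^+=y-\frac{\psi(y)}{\psi'(y)}=\frac{y^2\,m'(y)}{1+w(y)}. \tag{3.2}$$

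If $y^+=O(y^2)$, then $m'$ is bounded near $0$. Hence $m(y)=O(y)$ and $w(y)=m(y)+ym'(y)=O(y)$, which is (2.4). □

**Example 3.2** (*A Hölder continuous Hessian*). Take $w(\rho)=\rho^\alpha$ with $0<\alpha\leqslant1$, that is,

$$f(x_1,x_2)=\tfrac12(x_1+x_2)^2+\tfrac12x_1^2+\frac{|x_1|^{2+\alpha}}{(1+\alpha)(2+\alpha)}. \tag{3.3}$$

By Proposition 3.1, every hypothesis printed in [2, Theorem 2.1] holds at the minimizer $x^*=0$. For $y^0>0$, (3.2) gives

$$y^{p+1}=\frac{\alpha}{1+\alpha}\,\frac{(y^p)^{1+\alpha}}{1+(y^p)^{\alpha}}. \tag{3.4}$$

The iterates are positive and decrease to $0$ with order exactly $1+\alpha$. For $\alpha<1$ this contradicts the claim of order two for general $C^2$ functions. For $\alpha=1$ condition (2.4) holds, so the exponent two in Theorem 2.1 cannot be raised.

## 4. Concluding remarks

The reduction of dimension in [2] amounts to eliminating one unknown from the linear system (2.7). Before this elimination, solvability comes directly from the nonsingularity of the Hessian, and the identity (2.8) controls every component of the error. This gives the convergence assertion of [2, Theorem 2.1] under its printed hypotheses, including the last component when the iteration does not terminate. It also gives order two under (2.4), a condition which cannot be omitted.

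As in that theorem, the scalar equations are assumed to be solved exactly. The perturbed and finite-difference variants in [2, Sections 3 and 4] are not treated here.
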